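# What optimal investment at a single date reveals about time-varying stochastic endowments

Claude

*Autonomous unpublished manuscript*

---

A power utility investor receives an endowment that follows a geometric Brownian motion with time-varying $C^1$ coefficients and is imperfectly correlated with the stock. We ask what her optimal equity proportion at one date, seen as a function of wealth, reveals about her future. Suppose that the Merton ratio lies strictly within the trading limits, that the correlation is not at its critical value on that date, and that the market, the preferences and the correlation are known. If the endowment volatility is also known, this function determines the retirement date. It then also determines the current endowment and the entire future drift, within any class of drifts whose differences keep one sign just before retirement. Hence no finite list of continuous statistics, such as human capital, summarizes the drift. If the retirement date and the coefficients just before it are known, then, under explicit nondegeneracy conditions, the volatility is determined when the drift is known, and both are determined from two levels of risk aversion. The proofs rest on an expansion of the optimal strategy to all orders in inverse wealth. The expansion alternates in sign and diverges, and the information is read from its high-order coefficients.

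---

Consider two members of a defined contribution pension plan who have the same preferences but different career prospects. Can the same portfolio rule be optimal for both of them today? In the classical complete market this happens easily. Future income enters the rule through one number, its present value or human capital; see [4] and the explicit formula in [8]. Near-optimal rules under borrowing constraints, such as the one in [6], use the same number. We ask how much of a career remains visible in the optimal rule when income cannot be fully hedged.

We work in the model of Belak, Chen, Mereu and Stelzer [3], in which the drift $\mu_C$ and the volatility $\sigma_C$ of the endowment are functions of time. Two results of [3] describe situations where the optimal strategy carries no information on the drift. The strategy tends to the Merton ratio $\pi_M$ as wealth grows, and it equals $\pi_M$ when the correlation takes a critical value $\rho^*$. We show that, away from $\rho^*$, the way in which it approaches $\pi_M$ records the whole drift, subject to a mild condition at the retirement date $T$.

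Fix a date $t_0<T$ and let $\Pi(x)$ be the optimal equity proportion at that date when wealth is $x$. Assume that the coefficients are $C^1$ and that $\pi_M$ is interior to the trading limits. We first prove the asymptotic expansion

$$\Pi(x)\sim\pi_M+\frac{\sigma_C(t_0)}{\sigma}\bigl(\rho^*(t_0)-\rho\bigr)\Bigl(\frac{b_1}{x}-\frac{b_2}{x^2}+\frac{b_3}{x^3}-\cdots\Bigr),\qquad x\to\infty .$$

Here $b_1$ is human capital and every $b_n$ is positive. Let $\nu$ be the variance rate of the log-ratio of the endowment to the Merton portfolio. Then

$$\lim_{n\to\infty}\frac{2\log b_n}{n^2}=\int_{t_0}^T\nu(t)\,dt .$$

So the series diverges, and for known $\nu$ its rate of divergence gives $T$. Next, take two careers with the same $T$ and $\sigma_C$ whose expected endowments agree on $[t^*,T]$, with $t_0<t^*<T$, and on no longer final interval. We show that

$$\limsup_{n\to\infty}\Bigl|\frac{b_n-\tilde b_n}{b_{n-1}}\Bigr|^{1/n}=\exp\int_{t_0}^{t^*}\nu(t)\,dt .$$

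These formulas and a comparison argument lead to our main result, Theorem 4.2. For known $\sigma_C$ and $\rho\ne\rho^*(t_0)$, two investors with the same function $\Pi$ retire at the same time. Unless the difference of their drifts takes both signs arbitrarily close to $T$, they also have the same endowment today and the same drift on all of $[t_0,T]$. It is enough to compare the two rules on an arbitrarily short wealth interval, provided it lies above all wealth levels at which a trading limit is reached. Theorem 4.4 treats an unknown volatility, for careers that agree just before retirement.

The main step is a change of variables. In terms of inverse marginal utility, the nonlinear Hamilton–Jacobi–Bellman (HJB) equation turns into a triangular system of ordinary differential equations in which all couplings are nonnegative. At high order one coupling dominates. It links the $n$-th coefficient to a Laplace transform of weighted future human capital.

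Expansions in the size of a non-traded endowment have been studied for some time. The Merton limit for an infinite horizon appears in [9]. First-order corrections to the strategy are obtained in [14] and, for general semimartingale markets, in [15]. For logarithmic utility and a super- and subreplicable endowment, [2] reaches the fourth order for the value and the second order for the optimal wealth. Nearest to our expansion is [19], where a power series in the contribution rate, with a recursion for its terms, is constructed for a constant-coefficient equation of the same form. To our knowledge, the signs, the growth and the information content of the coefficients have not been determined before.

Inverse problems in portfolio theory usually concern preferences; see [5, 7, 10, 13]. Beliefs are identified from static asset demand in [17], and parametric income processes are estimated from consumption choices in [12]. We know of no earlier result that recovers a time-dependent income profile from the portfolio rule at one date. Our formula for $t^*$ is analogous in form to the local Borg–Marchenko theorem of [21]. Two classical devices are borrowed in the proofs: the parameter trick of [1, 11] for analyticity, and Phragmén's inversion formula as used for the theorem on bounded moments in [20].

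Section 1 sets up the model and recalls what we need from [3]. In Section 2 we expand the optimal strategy and show that it is analytic in wealth where no trading limit is reached. Section 3 studies the coefficients at high order. Section 4 contains the identification results, and Section 5 concludes.

## 1 The model

The market consists of a savings account with interest rate $r$ and a stock with volatility $\sigma>0$ and market price of risk $\theta$. The endowment $c$ and the wealth $A$ satisfy

$$dc_t=\mu_C(t)c_t\,dt+\sigma_C(t)c_t\,dW^C_t,\qquad dA_t=\bigl[(r+\sigma\theta\pi_t)A_t+c_t\bigr]dt+\sigma\pi_tA_t\,dW^1_t .$$

The Brownian motions $W^1$ and $W^C$ have correlation $\rho\in(-1,1)$. Strategies $\pi$ are progressively measurable with values in a compact interval $[\underline\pi,\overline\pi]$. The investor maximizes $\mathrm E[U_\gamma(A_T)]$, where $U_\gamma(x)=x^\gamma/\gamma$ with $\gamma<1$ and $\gamma\neq0$. We write $p:=1-\gamma$ for the relative risk aversion and $\mathcal V(t,x,y)$ for the value function at wealth $x$ and endowment $y$.

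Throughout the paper we assume

$$\mu_C,\sigma_C\in C^1([0,T]),\qquad\sigma_C>0,\qquad\underline\pi<\pi_M:=\frac{\theta}{p\sigma}<\overline\pi .$$

We put $K:=r+\theta^2/(2p)$ and introduce the following functions of time:

$$\rho^*:=\frac{\theta}{p\sigma_C},\qquad h:=\sigma_C(\rho^*-\rho),\qquad\eta^2:=(1-\rho^2)\sigma_C^2,\qquad\nu:=h^2+\eta^2,$$

$$\delta:=r-\mu_C+\rho\theta\sigma_C,\qquad\chi:=\gamma\bigl(\mu_C-\tfrac12p\sigma_C^2\bigr).$$

Expanding $\nu$ gives the identity

$$\chi-\gamma K=-\gamma\bigl(\delta+\tfrac12p\nu\bigr).\tag{1.1}$$

Let $\varphi_0$ solve $\dot\varphi_0=\delta\varphi_0-1$ with $\varphi_0(T)=0$. The next statement collects Propositions 2.3, 2.5, 3.2 and 4.1, Lemma 2.6, and Theorems 3.7 and 4.2 of [3].

**Theorem 1.1 (Belak, Chen, Mereu and Stelzer).** *We have $\mathcal V(t,x,y)=y^\gamma\,\mathcal U(t,x/y)$, where $\mathcal U$ is continuous on $[0,T]\times(0,\infty)$, of class $C^{1,2}$ for $0<t<T$, and increasing and concave in its second variable. Moreover,*

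$$U_\gamma(z)e^{\gamma K(T-t)}\le\mathcal U(t,z)\le U_\gamma\bigl(z+\varphi_0(t)\bigr)e^{\gamma K(T-t)}.\tag{1.2}$$

*The function $\mathcal V$ solves the HJB equation classically. An optimal strategy exists and is given in feedback form by the maximizer $\hat\pi^*$ in that equation.*

Inserting $\mathcal V=y^\gamma\mathcal U$ into the HJB equation and writing $\xi:=\sigma\pi-\rho\sigma_C$, we obtain

$$\mathcal U_t+\sup_{\pi\in[\underline\pi,\overline\pi]}\mathcal G^\pi\mathcal U=0,\qquad\mathcal G^\pi u:=\tfrac12(\xi^2+\eta^2)z^2u_{zz}+\bigl[1+(\delta+p\eta^2+ph\xi)z\bigr]u_z+\chi u.\tag{1.3}$$

Where $u_{zz}<0$, the maximum of $\mathcal G^\pi u$ over all real $\pi$ is attained at

$$\pi[u]:=\frac{\rho\sigma_C}{\sigma}-\frac{ph}{\sigma}\,\frac{u_z}{zu_{zz}}\tag{1.4}$$

and equals

$$F(t,z,u,u_z,u_{zz}):=\tfrac12\eta^2z^2u_{zz}+\bigl[1+(\delta+p\eta^2)z\bigr]u_z-\tfrac12p^2h^2\frac{u_z^2}{u_{zz}}+\chi u .$$

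We fix an observation date $t_0\in(0,T)$ and denote the endowment at that date by $y>0$. We call $(T,y,\mu_C,\sigma_C)$ the *career* of the investor and

$$\Pi(x):=\hat\pi^*(t_0,x/y),\qquad x>0,$$

her *cross-section*. If $\rho=\rho^*(t_0)$, then $\pi_M$ is a maximizer in (1.3) at $t_0$ for every wealth level and every drift, so nothing can be learned about the drift. We call the investor *noncritical* if $\rho\ne\rho^*(t_0)$.

Concavity and (1.2) imply $\mathcal U_z>0$. For a noncritical investor the maximizer at $t_0$ is therefore unique, and $\Pi$ is continuous. The maximizer is interior if and only if $\mathcal U_{zz}<0$ and $\pi[\mathcal U]\in(\underline\pi,\overline\pi)$, in which case it equals $\pi[\mathcal U]$.

For $t\in[t_0,T]$ we define

$$P(t):=y\exp\Bigl(-\int_{t_0}^t\delta\Bigr),\qquad H(t):=\int_t^TP,\qquad s(t):=\int_t^T\nu,\qquad L:=s(t_0).$$

Thus $P(t)$ is the expected endowment $\mathrm E[c_t\mid c_{t_0}=y]$, discounted at the rate $r+\rho\theta\sigma_C$. The number $H(t)$ is the part of today's human capital that is earned after $t$. The clock $s$ runs backwards from retirement. On $[0,L]$ we define $f$ and $\omega$ by

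$$f\bigl(s(t)\bigr):=H(t),\qquad\omega\bigl(s(t)\bigr):=\frac{\eta(t)^2}{\nu(t)} .$$

Both functions are $C^1$, with $f(0)=0$, $f'>0$ and $0<\omega\le1$.

**Remark 1.2.** We shall use the Evans–Krylov interior estimate [16, 22] in the following form. Let $u\in C^{1,2}$ solve $u_t+\sup_\pi\{a^\pi u_{\zeta\zeta}+b^\pi u_\zeta+c^\pi u\}=0$ in an open rectangle $Q$. Suppose that the coefficients are bounded and Lipschitz uniformly in $\pi$, and that $\inf a^\pi>0$. Then, for every compact rectangle $Q'\subset Q$,

$$\|u\|_{C^{1+\beta/2,2+\beta}(Q')}\le C\sup_Q|u| .$$

The constants $\beta\in(0,1)$ and $C$ depend only on these bounds and on the shape of the pair $(Q,Q')$. In the variable $\zeta=\log z$, equation (1.3) meets these conditions uniformly on every half-line $\zeta\ge\zeta_0$.

## 2 The optimal strategy: expansion and analyticity

For $n\ge1$, let $\mathcal C_n$ be the set of tuples $\mathbf j=(j_1,\dots,j_l)$ of positive integers with $l\ge2$ and $j_1+\dots+j_l=n$. In particular $\mathcal C_1$ is empty. For any sequence $(k_j)$ we write $k_{\mathbf j}:=k_{j_1}\cdots k_{j_l}$. We need the nonnegative weights

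$$q_{\mathbf j}:=j_1j_2\prod_{i\ge3}(j_i-1),\qquad\hat q_{\mathbf j}:=\frac{j_1(j_1-1)}{n-1}\binom{n-1}{l-1}.$$

Define functions $k_n$ on $[0,L]$ by $k_1:=f$ and

$$k_n'=\binom n2k_n+\frac{n-\gamma}{2}\,\omega\sum_{\mathbf j\in\mathcal C_n}q_{\mathbf j}k_{\mathbf j},\qquad k_n(0)=0,\qquad n\ge2.\tag{2.1}$$

By induction, every $k_n$ is positive on $(0,L]$. Finally, put

$$b_n:=nk_n(L)+\sum_{\mathbf j\in\mathcal C_n}\hat q_{\mathbf j}k_{\mathbf j}(L)>0.\tag{2.2}$$

### 2.1 A formal solution of the HJB equation

Let $\kappa_1:=\varphi_0$. For $n\ge2$, define $\kappa_n$ on $[0,T]$ by

$$\dot\kappa_n+\Bigl[\binom n2\nu-n\delta\Bigr]\kappa_n+\frac{n-\gamma}{2}\,\eta^2\sum_{\mathbf j\in\mathcal C_n}q_{\mathbf j}\kappa_{\mathbf j}=0,\qquad\kappa_n(T)=0.\tag{2.3}$$

Differentiating $P^n\kappa_n$ shows that $k_n(s(t))=P(t)^n\kappa_n(t)$. In particular $k_n(L)=y^n\kappa_n(t_0)$.

With $Y:=-1/X$, consider the formal series

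$$G(t,Y):=\sum_{n\ge1}\kappa_n(t)Y^n,\qquad Z(t,X):=X\bigl(1+G(t,Y)\bigr).$$

The equation $z=Z(t,X)$ has a unique formal solution $X=z(1+O(1/z))$, whose coefficients are polynomials in the $\kappa_n$. Set

$$v:=e^{\gamma K(T-t)}X^{-p}=:\sum_{n\ge0}v_n(t)z^{-p-n},\qquad u:=\sum_{n\ge0}\frac{v_n(t)}{\gamma-n}\,z^{\gamma-n}.$$

No denominator vanishes. We have $u_z=v$ and $u(T,\cdot)=U_\gamma$.

**Lemma 2.1 (Formal solution).** *As formal series, $u_t+F(t,z,u,u_z,u_{zz})=0$ and*

$$\pi[u](t_0,x/y)=\pi_M+\frac{h(t_0)}{\sigma}\sum_{n\ge1}(-1)^{n-1}\frac{b_n}{x^n}.$$

*Proof.* Step 1: The equation. Let $\mathcal D:=X\partial_X$, so that $\mathcal D(XY^n)=(1-n)XY^n$. Then

$$\mathcal N:=\frac{(Z-\mathcal DZ)^2}{\mathcal DZ}=X\,\frac{\bigl(\sum_jj\kappa_jY^j\bigr)^2}{1-\sum_j(j-1)\kappa_jY^j}=X\sum_{n\ge2}Y^n\sum_{\mathbf j\in\mathcal C_n}q_{\mathbf j}\kappa_{\mathbf j}.$$

The chain rule gives

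$$\partial_z=\frac{1}{\mathcal DZ}\,\mathcal D,\qquad v_z=-\frac{pv}{\mathcal DZ},\qquad\frac{v_t}{v}=-\gamma K+\frac{pZ_t}{\mathcal DZ}.$$

Since $Z^2/\mathcal DZ=2Z-\mathcal DZ+\mathcal N$, the residual $\mathcal E:=u_t+F$ equals $u_t+\chi u+vB$ with

$$B=1+\delta Z+\tfrac12p\nu\,\mathcal DZ-\tfrac12p\eta^2\mathcal N .$$

It follows that $\mathcal E_z\,\mathcal DZ/v=pZ_t+(\chi-\gamma K)\mathcal DZ+(\mathcal D-p)B$. By (1.1), this becomes

$$\frac{\mathcal DZ}{pv}\,\mathcal E_z=Z_t+(\mathcal D-1)\bigl(\delta+\tfrac12\nu\mathcal D\bigr)Z-1-\tfrac12\eta^2(\mathcal D-p)\mathcal N .$$

On the right-hand side, the coefficient of $X$ is zero. As $-1=XY$, the coefficient of $XY$ is $\dot\kappa_1-\delta\kappa_1+1=0$. For $n\ge2$, the coefficient of $XY^n$ is the left-hand side of (2.3). Hence $\mathcal E_z=0$. Since $\mathcal E$ contains only the powers $z^{\gamma-n}$, none of which is constant, $\mathcal E=0$.

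Step 2: The strategy. We have $\mathcal DZ=Z+G_Y$ and $\rho\sigma_C+h=\sigma\pi_M$. So (1.4) gives

$$\pi[u]=\frac{\rho\sigma_C}{\sigma}+\frac h\sigma\,\frac{\mathcal DZ}{Z}=\pi_M+\frac{h}{\sigma z}\,G_Y .$$

With $w:=-1/z$, the relation $z=Z$ reads $Y=w(1+G(Y))$. As a series in $w$, $G_Y$ has constant term $\kappa_1$. For $n\ge2$, the Lagrange inversion formula shows that its coefficient of $w^{n-1}$ is

$$\frac1{n-1}\,[Y^{n-2}]\;G_{YY}\,(1+G)^{n-1}=n\kappa_n+\sum_{\mathbf j\in\mathcal C_n}\hat q_{\mathbf j}\kappa_{\mathbf j}.$$

It remains to put $z=x/y$ and use $k_n(L)=y^n\kappa_n(t_0)$. ∎

### 2.2 The expansion to all orders

We now show that the formal series describes the true optimal strategy.

**Theorem 2.2 (Large wealth expansion).** *For every $N\ge0$,*

$$\Pi(x)=\pi_M+\frac{h(t_0)}{\sigma}\sum_{n=1}^N(-1)^{n-1}\frac{b_n}{x^n}+O\bigl(x^{-N-1}\bigr),\qquad x\to\infty .$$

*Proof.* Step 1: Truncation. Let $u^M$ be the sum of the terms of $u$ with $n\le M$. Its leading term is $U_\gamma(z)e^{\gamma K(T-t)}$, so $\pi[u^M]\to\pi_M$ as $z\to\infty$, uniformly in $t$. Hence there is $z_M\ge1$ such that $u^M_{zz}<0$ and $\pi[u^M]\in(\underline\pi,\overline\pi)$ for $z\ge z_M$. The coefficient of $z^{\gamma-n}$ in $\mathcal E$ involves only $v_0,\dots,v_n$. Lemma 2.1 therefore gives

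$$\Bigl|u^M_t+\sup_\pi\mathcal G^\pi u^M\Bigr|\le Cz^{\gamma-M-1},\qquad z\ge z_M .$$

Let $\Delta$ be either $\mathcal U-u^M$ or its negative. By (1.2), (1.3) and the subadditivity of the supremum, for $z\ge z_M$,

$$\Delta_t+\sup_\pi\mathcal G^\pi\Delta\ge-Cz^{\gamma-M-1},\qquad|\Delta|\le Cz^\gamma,\qquad\Delta(T,\cdot)=0.$$

Step 2: Comparison. For each real $m$ we have $|\mathcal G^\pi z^m|\le C_mz^m$ on $z\ge1$. So, for a large $\lambda$ that does not depend on $C',\varepsilon>0$, the function

$$\psi:=e^{\lambda(T-t)}\bigl(C'z^{\gamma-M-1}+\varepsilon z^{\gamma+1}\bigr)$$

satisfies $\psi_t+\sup_\pi\mathcal G^\pi\psi\le-\psi$. Choose $C'\ge C$, independently of $\varepsilon$, such that $\Delta\le\psi$ at $z=z_M$. Then $g:=\Delta-\psi$ satisfies $g_t+\sup_\pi\mathcal G^\pi g>0$. It is nonpositive at $t=T$, at $z=z_M$ and for large $z$.

Suppose that $g$ is positive somewhere in $[t',T]\times[z_M,\infty)$, where $t'>0$. Then $e^{t\|\chi\|_\infty}g$ has a positive maximum on this set, at a point with $t<T$ and $z>z_M$. At that point $g_t+\mathcal G^\pi g\le(\chi-\|\chi\|_\infty)g\le0$ for every $\pi$, a contradiction. Letting $\varepsilon\downarrow0$, we obtain

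$$|\mathcal U-u^M|\le C''z^{\gamma-M-1},\qquad z\ge z_M.\tag{2.4}$$

Step 3: Derivatives. Regard $\Delta(t_0,\cdot)$ as a function of $\zeta=\log z$. By Remark 1.2 and (1.2), its $C^{2+\beta}$ norm on $[\zeta-1,\zeta+1]$ is $O(e^{\gamma\zeta})$, and $\beta$ does not depend on $M$. Interpolating between this bound and (2.4) yields

$$z|\Delta_z(t_0,z)|+z^2|\Delta_{zz}(t_0,z)|=O\bigl(z^{\gamma-M\beta/(2+\beta)}\bigr).$$

Take $M$ with $M\beta/(2+\beta)\ge N+1$. At $t_0$ and for large $z$, we then have $\mathcal U_{zz}<0$ and $\pi[\mathcal U]=\pi[u^M]+O(z^{-N-1})$. In particular $\pi[\mathcal U]$ is interior, so it equals $\hat\pi^*$. The expansion of $\pi[u^M]$ agrees with $\pi[u]$ up to order $z^{-M}$, and Lemma 2.1 completes the proof. ∎

**Remark 2.3.** The first two coefficients are

$$b_1=H(t_0),\qquad b_2=(2-\gamma)\int_{t_0}^T\eta(t)^2H(t)^2\exp\Bigl(\int_{t_0}^t\nu\Bigr)dt .$$

Setting $\eta=0$ in (2.3) makes every coefficient after the first vanish. What remains is the complete market formula of [8].

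### 2.3 Analyticity in wealth

The next result allows us to pass from a bounded wealth interval to the expansion at infinity. Its proof is the parameter trick of [1], localized as in [11].

**Proposition 2.4 (Analyticity).** *If the investor is noncritical and $\Pi(x_0)\in(\underline\pi,\overline\pi)$, then $\Pi$ is real analytic near $x_0$.*

*Proof.* Let $z_0:=x_0/y$. On a small rectangle $Q=[t_0,t_1]\times[z_0-d,z_0+d]$ with $t_1<T$, we have $\mathcal U_{zz}<0$ and $\mathcal U_t+F=0$. By Remark 1.2, $\mathcal U\in C^{1+\beta/2,2+\beta}(Q)$.

Fix $\beta'\in(0,\beta)$. Let $\mathcal X$ consist of the functions in $C^{1+\beta'/2,2+\beta'}(Q)$ that vanish for $t=t_1$ and for $z=z_0\pm d$. Let $\mathcal Y$ consist of the functions in $C^{\beta'/2,\beta'}(Q)$ that vanish at the two corners $(t_1,z_0\pm d)$. Choose $\vartheta\in C_c^\infty(z_0-d,z_0+d)$ with $\vartheta(z_0)=1$. For small $(\lambda,g)\in\mathbb R\times\mathcal X$, put $\Theta:=z+\lambda(t_1-t)\vartheta(z)$, $W:=\mathcal U+g$ and

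$$\mathcal F(\lambda,g):=W_t-\frac{\Theta_t}{\Theta_z}W_z+F\Bigl(t,\Theta,W,\frac{W_z}{\Theta_z},\frac1{\Theta_z}\Bigl(\frac{W_z}{\Theta_z}\Bigr)_z\Bigr).$$

At the two corners $g$, $g_t$, $g_z$ and $g_{zz}$ vanish, and $\Theta=z$ near them. So $\mathcal F$ takes values in $\mathcal Y$. It is analytic near $(0,0)$, since it is built from continuous affine maps, products and reciprocals in a Banach algebra.

Because $\partial F/\partial u_{zz}\ge\eta^2z^2/2$, the derivative $D_g\mathcal F(0,0)$ is a uniformly parabolic linear operator with Hölder coefficients. Schauder's theorem [18, Theorem IV.5.2] states that the Dirichlet problem for such an operator is uniquely solvable in these Hölder classes when the data are compatible at the corners. Thus $D_g\mathcal F(0,0):\mathcal X\to\mathcal Y$ is an isomorphism.

By the chain rule, $g_\lambda(t,z):=\mathcal U(t,\Theta)-\mathcal U(t,z)$ solves $\mathcal F(\lambda,g_\lambda)=0$. As $\lambda\to0$, these functions are bounded in $C^{1+\beta/2,2+\beta}(Q)$ and tend to zero uniformly. They therefore tend to zero in $\mathcal X$. The analytic implicit function theorem now shows that $\lambda\mapsto g_\lambda$ is analytic near zero. Evaluating at $(t_0,z_0)$, we see that $\mathcal U(t_0,\cdot)$ is analytic near $z_0$. The claim follows from (1.4). ∎

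## 3 The coefficients and their asymptotic behavior

In this section $s$ is a variable in $[0,L]$. Constants may depend on $\gamma$, $L$, $\omega$ and $f$. We remove the linear growth from (2.1) by setting

$$a_n(s):=e^{-\binom n2s}k_n(s),\qquad\alpha_n:=a_n(L).$$

With $E_{\mathbf j}:=\sum_{i<i'}j_ij_{i'}$, we have $a_1=f$ and

$$a_n'(s)=\frac{n-\gamma}{2}\,\omega(s)\sum_{\mathbf j\in\mathcal C_n}q_{\mathbf j}\,e^{-E_{\mathbf j}s}a_{\mathbf j}(s),\qquad n\ge2.\tag{3.1}$$

In particular, every $a_n$ is increasing.

We call $d:=n-\max_ij_i$ the *defect* of $\mathbf j\in\mathcal C_n$. Deleting a largest entry leaves a tuple with sum $d$. Hence at most $(d+1)2^{d-1}\le4^d$ tuples have defect $d$, and each of them satisfies

$$l\le d+1,\qquad q_{\mathbf j}\le\prod_ij_i\le n2^d,\qquad\hat q_{\mathbf j}\le n^{d+1},\qquad E_{\mathbf j}\ge d\max\{n-d,\,n/2\}.\tag{3.2}$$

For the last bound, the pairs containing the deleted entry contribute $d(n-d)$, and $2E_{\mathbf j}=n^2-\sum_ij_i^2\ge n^2-n(n-d)$.

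For $n\ge3$, the tuples of defect one are $(1,n-1)$ and $(n-1,1)$. Their contribution to (3.1) is

$$m_n\,\omega(s)f(s)\,e^{-(n-1)s}a_{n-1}(s),\qquad m_n:=(n-\gamma)(n-1).\tag{3.3}$$

For $n=2$ the contribution is half of this. Our aim is to show that (3.3) dominates all other terms for large $n$.

### 3.1 A priori estimates

**Lemma 3.1 (Rough bounds).** *There are $c,C>0$ such that $|\log\alpha_n|\le Cn\log n$ for $n\ge2$, and*

$$a_N(s+\tau)\ge(cs\tau)^{N-n}\exp\Bigl(-\Bigl[\binom N2-\binom n2\Bigr](s+\tau)\Bigr)a_n(s)\tag{3.4}$$

*whenever $1\le n\le N$ and $0<s<s+\tau\le L$.*

*Proof.* Step 1: Lower bounds. The function $\omega f$ is bounded below by a positive multiple of its argument. By (3.3), on $[s,s+\tau]$ we therefore have

$$a_{i+1}'\ge c\,i\,s\,e^{-i(s+\tau)}a_i,\qquad i\ge1 .$$

Start from $a_n\ge a_n(s)$ and integrate for $i=n,\dots,N-1$. Since $n(n+1)\cdots(N-1)\ge(N-n)!$, this gives (3.4). The choice $n=1$, $s=\tau=L/N$ yields $\log\alpha_N\ge-CN\log N$.

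Step 2: Upper bound. As $E_{\mathbf j}\ge n-1$, integrating (3.1) gives

$$\alpha_n\le C_0\sum_{\mathbf j\in\mathcal C_n}\prod_i(j_i\alpha_{j_i}).$$

We claim that $n\alpha_n\le\alpha_1^nM^{n-1}n^{2n-2}$ for a suitable $M\ge1$. This holds for $n=1$. For a tuple of defect $d$,

$$\prod_ij_i^{2j_i-2}\le(n-d)^{2n-4}\le n^{2n-4}e^{4-2d}.$$

If the claim holds for all indices below $n$, then

$$n\alpha_n\le C_0e^4\,\alpha_1^nM^{n-2}n^{2n-3}\sum_{d\ge1}(4e^{-2})^d .$$

The series converges, so the induction closes for large $M$. ∎

Lemma 3.1 gives $\alpha_j\le n^{Cj}$ for $1\le j\le n$ and $n\ge2$. Combining this with (3.2) and enlarging $C$, we see that the terms of defect $d$ in (3.1) add up to at most

$$R_{n,d}(s):=n^{Cd}\,e^{-sd\max\{n-d,\,n/2\}}\,\alpha_{n-d}.\tag{3.5}$$

In the same way, the terms of defect $d$ in (2.2) add up to at most $e^{\binom n2L}R_{n,d}(L)$. To use these bounds, we must exclude sudden drops in the sequence $(\alpha_n)$.

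**Lemma 3.2 (No exponential drops).** *We have $\alpha_{n-1}\le e^{o(n)}\alpha_n$ as $n\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,L)$ and put $B_j:=\alpha_je^{\varepsilon\binom j2}$. For large $N$, choose $n\le N$ with $B_n=\max_{j\le N}B_j$. From $B_n\ge B_N$ and Lemma 3.1,

$$\tfrac12\varepsilon N(N-n)\le\varepsilon\Bigl[\binom N2-\binom n2\Bigr]\le CN\log N .$$

Thus $N-n=O(\log N)$.

Let $s:=\varepsilon+n^{-1/2}$. The choice of $n$ gives $\alpha_{n-d}\le e^{\varepsilon nd}\alpha_n$, so

$$R_{n,d}(s)\le\bigl(n^Ce^{-\sqrt n+Ln^{1/4}}\bigr)^d\alpha_n,\qquad d\le n^{1/4}.$$

For the remaining defects, Lemma 3.1 gives

$$R_{n,d}(s)\le\bigl(n^Ce^{-\varepsilon n/2}\bigr)^de^{Cn\log n}\alpha_n,\qquad d>n^{1/4}.$$

Hence $\sum_dR_{n,d}(s)=o(\alpha_n)$. Each $R_{n,d}$ is decreasing, so $\alpha_n-a_n(s)\le L\sum_dR_{n,d}(s)\le\alpha_n/2$ for large $N$.

Now apply (3.4) with $\tau=n^{-1/2}$. It gives

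$$B_N\ge\tfrac12\bigl(c\varepsilon n^{-1/2}\bigr)^{N-n}e^{-2N(N-n)/\sqrt n}\,B_n\ge e^{-o(N)}B_{N-1}.$$

So $\alpha_{N-1}\le e^{\varepsilon N+o(N)}\alpha_N$, and $\varepsilon$ was arbitrary. ∎

**Proposition 3.3 (Dominant term).** *Fix $s_0\in(0,L]$. As $n\to\infty$, uniformly in $s\in[s_0,L]$,*

$$0\le\alpha_n-a_n(s)\le e^{-ns+o(n)}\min\{\alpha_{n-1},\alpha_n\},\tag{3.6}$$

$$a_n'(s)=m_n\alpha_{n-1}\Bigl[\omega(s)f(s)e^{-(n-1)s}+O\bigl(e^{-2ns+o(n)}\bigr)\Bigr].\tag{3.7}$$

*Moreover,*

$$b_n=e^{\binom n2L}\Bigl[n\alpha_n+O\bigl(e^{-nL+o(n)}\bigr)\alpha_{n-1}\Bigr]=\bigl(1+o(1)\bigr)\,ne^{\binom n2L}\alpha_n.\tag{3.8}$$

*Proof.* By Lemma 3.2, $\Gamma_n:=1+\max_{2\le j\le n}\alpha_{j-1}/\alpha_j$ is $e^{o(n)}$. From (3.5),

$$R_{n,d}(s)\le(n^C\Gamma_n)^d\,e^{-sd\max\{n-d,\,n/2\}}\,\alpha_{n-1}.$$

Use $n-d$ in the exponent for $d\le3$. For $d\ge4$, use $n/2$ and sum the geometric series. This gives

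$$R_{n,1}(s)\le e^{-ns+o(n)}\alpha_{n-1},\qquad\sum_{d\ge2}R_{n,d}(s)\le e^{-2ns+o(n)}\alpha_{n-1}.$$

Integrating over $[s,L]$ and using Lemma 3.2 yields (3.6). Taking $s=L$ yields (3.8). Finally, (3.6) at index $n-1$ shows that $a_{n-1}(s)=\alpha_{n-1}\bigl(1+O(e^{-ns+o(n)})\bigr)$. Inserting this into (3.3) proves (3.7). ∎

Lemma 3.1 and (3.8) have the following immediate consequence.

**Corollary 3.4 (Rate of divergence).** *We have $\log b_n=\frac12Ln^2+O(n\log n)$. In particular, $\sum_n(-1)^{n-1}b_nx^{-n}$ diverges for every $x>0$.*

### 3.2 Comparison of two systems

We need the classical theorem on bounded moments [20]. For completeness we include its short proof by Phragmén's formula.

**Lemma 3.5 (Bounded moments).** *Let $g\in C([0,L])$ be not identically zero, and let $s_g:=\inf\{s:g(s)\ne0\}$. Then*

$$\limsup_{n\to\infty}\Bigl|\int_0^Lg(s)e^{-ns}\,ds\Bigr|^{1/n}=e^{-s_g}.$$

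*Proof.* The upper bound is clear. Suppose that the integrals are $O(e^{-ns'})$ for some $s'\in(s_g,L]$. For $0<\tau<s'$ and $N\in\mathbb N$,

$$\int_0^Lg(s)\bigl(1-\exp(-e^{N(\tau-s)})\bigr)ds=\sum_{i\ge1}\frac{(-1)^{i-1}}{i!}\,e^{iN\tau}\int_0^Lg(s)e^{-iNs}\,ds .$$

As $N\to\infty$, the left-hand side tends to $\int_0^\tau g$ and the right-hand side tends to zero. So $g=0$ on $[0,s']$, which contradicts $s'>s_g$. ∎

Now consider a second system, marked by tildes, with the same $\gamma$ and $L$.

**Proposition 3.6 (Comparison).** *Let $s_0\in(0,L]$ and suppose that $\omega=\tilde\omega$ on $[0,s_0]$.*

*(i) If $f=\lambda\tilde f$ on $[0,s_0]$ for a constant $\lambda>0$, then $b_n/\tilde b_n=\lambda^n(1+o(1))$.*

*(ii) If $f\ge\tilde f$ on $[0,s_0]$, with strict inequality at some point of this interval, then $b_n>\tilde b_n$ for all large $n$.*

*(iii) Suppose that $f=\tilde f$ on $[0,s_0]$, that $g:=\omega f-\tilde\omega\tilde f$ is not identically zero, and that $s_g<2s_0$. Then*

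$$\limsup_{n\to\infty}\Bigl|\frac{b_n-\tilde b_n}{b_{n-1}}\Bigr|^{1/n}=e^{L-s_g}.$$

*Proof.* Step 1: Proof of (i). Induction in (3.1) gives $a_n=\lambda^n\tilde a_n$ on $[0,s_0]$. Now apply (3.6) at $s_0$ and (3.8).

Step 2: Proof of (ii). Choose $0<s'<s''<s_0$ with $f>\tilde f$ on $[s',s'']$. By induction, on $[0,s_0]$ we have $a_n\ge\tilde a_n$, and every term in (3.1) dominates its counterpart. Keeping only the term (3.3) on $[s',s'']$ and using (3.6), we find $c>0$ with

$$a_n(s_0)-\tilde a_n(s_0)\ge2c\,e^{-ns''}a_{n-1}(s')\ge c\,e^{-ns''}\alpha_{n-1}$$

for large $n$. Also $\tilde\alpha_{n-1}\le2\tilde a_{n-1}(s_0)\le2\alpha_{n-1}$ for large $n$. Since $\alpha_n\ge a_n(s_0)$, estimate (3.6) for the second system gives

$$\alpha_n-\tilde\alpha_n\ge\bigl(c\,e^{-ns''}-e^{-ns_0+o(n)}\bigr)\alpha_{n-1}.$$

As $s''<s_0\le L$, the claim follows from (3.8).

Step 3: Proof of (iii). Here $a_n(s_0)=\tilde a_n(s_0)$ for all $n$. By (3.6),

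$$\tilde\alpha_{n-1}=\alpha_{n-1}\bigl(1+O(e^{-ns_0+o(n)})\bigr).$$

Integrate (3.7) over $[s_0,L]$ for both systems and subtract:

$$\alpha_n-\tilde\alpha_n=m_n\alpha_{n-1}\Bigl[\int_0^Lg(s)e^{-(n-1)s}\,ds+O\bigl(e^{-2ns_0+o(n)}\bigr)\Bigr].$$

With (3.8) this becomes

$$\frac{b_n-\tilde b_n}{b_{n-1}}=e^{nL+o(n)}\Bigl[\int_0^Lg(s)e^{-(n-1)s}\,ds+O\bigl(e^{-n\min\{2s_0,L\}+o(n)}\bigr)\Bigr].$$

Since $s_g<\min\{2s_0,L\}$, Lemma 3.5 gives the result. ∎

## 4 Identification of the endowment

We now compare two investors, the second one marked by tildes. They face the same market, correlation and trading limits, have the same $\gamma$, and are observed at the same date $t_0$. Their careers may differ.

By Theorem 2.2 there is a smallest $x_*\ge0$ such that $\Pi(x)\in(\underline\pi,\overline\pi)$ for all $x>x_*$. We say that the two cross-sections *match* if both investors are noncritical and the set

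$$J:=\{x>x_*:\Pi(x)=\tilde\Pi(x)\}$$

is unbounded or has an accumulation point in $(x_*,\infty)$. For noncritical investors, agreement on any nondegenerate interval above $x_*$ is thus sufficient. If the cross-sections match, then

$$h(t_0)\,b_n=\tilde h(t_0)\,\tilde b_n\qquad\text{for all }n.\tag{4.1}$$

To see this, note that the accumulation points of $J$ form a closed subset of $(x_*,\infty)$. At such a point the two cross-sections take the same interior value. By Proposition 2.4 and the identity theorem, the subset is also open. So $J$ is unbounded in either case, and (4.1) follows by applying Theorem 2.2 along a sequence in $J$.

### 4.1 The retirement date and the drift

We first describe how a change in expected income shows up in the coefficients. Expectations are taken given the endowments at $t_0$.

**Theorem 4.1 (Last date of disagreement).** *Suppose that $T=\tilde T$ and $\sigma_C=\tilde\sigma_C$.*

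*(i) If $\mathrm E[c_t]\ge\mathrm E[\tilde c_t]$ on an interval $[t_1,T]$ with $t_0\le t_1<T$, with strict inequality at some point of it, then $b_n>\tilde b_n$ for all large $n$, whatever happens before $t_1$.*

*(ii) Suppose that $\mathrm E[c_t]=\mathrm E[\tilde c_t]$ on $[t^*,T]$ and on no longer final interval, where $t_0<t^*<T$. Then*

$$\limsup_{n\to\infty}\Bigl|\frac{b_n-\tilde b_n}{b_{n-1}}\Bigr|^{1/n}=\exp\int_{t_0}^{t^*}\nu(t)\,dt .$$

*Proof.* The two investors have the same clock and the same $\omega$, and $P(t)/\tilde P(t)=\mathrm E[c_t]/\mathrm E[\tilde c_t]$. Part (i) follows from Proposition 3.6(ii) with $s_0=s(t_1)$. In part (ii), $[0,s(t^*)]$ is the largest initial interval on which $f=\tilde f$. So Proposition 3.6(iii) applies with $s_0=s_g=s(t^*)$. ∎

**Theorem 4.2 (Identification of the drift).** *Suppose that the cross-sections match and that $\sigma_C=\tilde\sigma_C$ on $[t_0,\min\{T,\tilde T\}]$.*

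*(i) Then $T=\tilde T$.*

*(ii) Suppose in addition that, for some $\varepsilon>0$, the difference $\mu_C-\tilde\mu_C$ is nonnegative throughout $[T-\varepsilon,T]$ or nonpositive throughout $[T-\varepsilon,T]$. Then*

$$y=\tilde y\qquad\text{and}\qquad\mu_C=\tilde\mu_C\ \text{ on }[t_0,T].$$

*Proof.* Step 1: The retirement date. We have $h(t_0)=\tilde h(t_0)\ne0$, so (4.1) gives $b_n=\tilde b_n$ for all $n$. By Corollary 3.4, $L=\tilde L$. The functions $\nu$ and $\tilde\nu$ are positive and agree up to $\min\{T,\tilde T\}$. Hence $T=\tilde T$. The clocks therefore agree, and $\omega=\tilde\omega$.

Step 2: The final period. The derivative of $\log(P/\tilde P)$ is $\mu_C-\tilde\mu_C$. So $P/\tilde P$ is monotone near $T$, and $P-\tilde P$ keeps one sign on a possibly shorter final interval. The same is then true of $f-\tilde f$ on some interval $[0,s_0]$ with $s_0>0$. Proposition 3.6(ii), with the investors interchanged if necessary, forces $f=\tilde f$ on $[0,s_0]$.

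Step 3: The whole career. Suppose that $g=\omega(f-\tilde f)$ is not identically zero. By Step 2, $s_g>0$. Proposition 3.6(iii), with $s_g$ in place of $s_0$, then shows that $b_n\ne\tilde b_n$ for infinitely many $n$, a contradiction. So $H=\tilde H$, and hence $P=\tilde P$. The claim follows from $y=P(t_0)$ and $\mu_C=r+\rho\theta\sigma_C+\dot P/P$. ∎

The sign condition in (ii) holds if the two drifts agree near $T$. It also holds if both are real analytic on some closed interval $[T-\varepsilon,T]$, as splines are. Before $T-\varepsilon$ they may be arbitrary $C^1$ functions.

As a consequence, human capital cannot be supplemented by finitely many further statistics, such as duration or convexity, to give an exact summary of the drift.

**Corollary 4.3 (No finite summary).** *Fix a noncritical investor, and let $\Phi:C^1([0,T])\to\mathbb R^m$ be continuous. Keep $T$, $y$ and $\sigma_C$ fixed. Then every neighborhood of $\mu_C$ contains two drifts that have the same value of $\Phi$ and whose cross-sections do not match.*

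*Proof.* Apply the Borsuk–Ulam theorem to $q\mapsto\Phi(\mu_C+q)$ on a small sphere in the $(m+1)$-dimensional space of polynomials of degree at most $m$. This gives $q\ne0$ with $\Phi(\mu_C+q)=\Phi(\mu_C-q)$. The difference $2q$ keeps one sign just before $T$ and does not vanish identically on $[t_0,T]$. Now use Theorem 4.2. ∎

### 4.2 The volatility

An unknown volatility changes the clock as well as the weight $\omega$. Proposition 3.6(iii) still identifies the product $\omega f$ beyond any final period on which the careers agree, and this can be enough. Below, critical correlations are those of the first career.

**Theorem 4.4 (Identification of the volatility).** *Let $\theta\ne0$ and $T=\tilde T$. Suppose that $(\mu_C,\sigma_C)=(\tilde\mu_C,\tilde\sigma_C)$ on $[T-\varepsilon,T]$ for some $\varepsilon>0$. Assume one of the following.*

*(a) The drifts agree on $[t_0,T]$, the cross-sections match, and $\rho^*(t)\ne\rho$ on $[t_0,T]$.*

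*(b) The cross-sections match for each of two different parameters $\gamma_1,\gamma_2$ that satisfy the assumptions of Section 1, and the corresponding critical correlations satisfy*

$$\rho_1^*+\rho_2^*\ne\rho\,(1+\rho_1^*\rho_2^*)\qquad\text{on }[t_0,T].$$

*Then $y=\tilde y$ and $(\mu_C,\sigma_C)=(\tilde\mu_C,\tilde\sigma_C)$ on $[t_0,T]$.*

Both conditions on the correlation hold automatically if $\theta>0$ and $\rho\le0$.

*Proof.* Step 1: The final period. We may assume $T-\varepsilon>t_0$. Fix one of the observed values of $\gamma$. By (4.1), $b_n/\tilde b_n$ does not depend on $n$, so Corollary 3.4 gives $L=\tilde L$. On $[T-\varepsilon,T]$ the clocks and the weights agree, and $P=\lambda\tilde P$ for a constant $\lambda>0$. Proposition 3.6(i) shows that $\lambda=1$ and that $b_n=\tilde b_n$ for all $n$.

Step 2: Beyond the final period. Let $t_1\in[t_0,T)$ be the smallest date such that $\sigma_C=\tilde\sigma_C$ and $P=\tilde P$ on $[t_1,T]$. Suppose that $t_1>t_0$, and put $s_0:=s(t_1)<L$. By Proposition 3.6(iii), $\omega f=\tilde\omega\tilde f$ on $[0,\min\{2s_0,L\}]$. Define

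$$\Omega_\gamma(v):=\log\frac{(1-\rho^2)v^2}{v^2-2\rho\theta v/p+\theta^2/p^2},\qquad I(t):=\int_t^{t_1}|\sigma_C-\tilde\sigma_C| .$$

For $t$ slightly below $t_1$, let $\tilde t$ solve $\tilde s(\tilde t)=s(t)$. Then $|\tilde t-t|\le CI(t)$ and

$$\Omega_\gamma\bigl(\sigma_C(t)\bigr)+\log H(t)=\Omega_\gamma\bigl(\tilde\sigma_C(\tilde t)\bigr)+\log\tilde H(\tilde t).$$

The right-hand side is Lipschitz in $\tilde t$ near $t_1$. Therefore

$$\Bigl|\Omega_\gamma\bigl(\sigma_C(t)\bigr)-\Omega_\gamma\bigl(\tilde\sigma_C(t)\bigr)+\log\frac{H(t)}{\tilde H(t)}\Bigr|\le CI(t).\tag{4.2}$$

Step 3: Gronwall's inequality. In case (a), we have $|\log(P/\tilde P)|\le|\rho\theta|I(t)$ on $[t,T]$. So $|\log(H(t)/\tilde H(t))|\le CI(t)$, and we set $\Psi:=\Omega_\gamma$. In case (b), the functions $H$ and $\tilde H$ do not depend on $\gamma$. We subtract the two versions of (4.2) and set $\Psi:=\Omega_{\gamma_2}-\Omega_{\gamma_1}$. In both cases,

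$$\bigl|\Psi(\sigma_C(t))-\Psi(\tilde\sigma_C(t))\bigr|\le CI(t).$$

Direct differentiation shows that $\Psi'(\sigma_C)$ equals

$$\frac{2\sigma_C\,\rho^*(\rho^*-\rho)}{\nu}\quad\text{in case (a)},\qquad\frac{2\sigma_C^3(\rho_2^*-\rho_1^*)\bigl[\rho_1^*+\rho_2^*-\rho(1+\rho_1^*\rho_2^*)\bigr]}{\nu_1\nu_2}\quad\text{in case (b)}.$$

This is nonzero at $t_1$, where the two volatilities agree. So $|\sigma_C(t)-\tilde\sigma_C(t)|\le CI(t)$ on a left neighborhood of $t_1$. By Gronwall's inequality, $I=0$ there. Then (4.2) gives $H=\tilde H$, and hence $P=\tilde P$, on that neighborhood. This contradicts the choice of $t_1$.

Thus $t_1=t_0$. The values of $y$ and $\mu_C$ are read from $P$ and $\sigma_C$ as in Theorem 4.2. ∎

## 5 Conclusion

With unhedgeable income, human capital is the first of infinitely many coefficients that shape the optimal portfolio. For a noncritical investor with known preferences, correlation and endowment volatility, these coefficients determine the retirement date. Under a sign condition just before that date, they determine the whole future drift. The volatility can also be recovered when the final period is known and the conditions of Theorem 4.4 hold.

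We have not decided whether two drifts that cross infinitely often as retirement approaches can produce the same cross-section. Nor do we know whether a single cross-section determines drift and volatility jointly. Finally, our results concern exact observations, and we give no stability estimate for noisy ones.
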